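\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\title[The best possible Donoho--Stark principle]{On the best possible Donoho--Stark uncertainty principle for approximate supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42A38, 15A60, 46B07, 94A12}
\keywords{Uncertainty principles, approximate support, $k$-Hadamard matrices, spread subspaces}

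\begin{abstract}
Fix exponents $1\le p\le q\le\infty$ and two error levels in $(0,1)$. We ask for the largest lower bound that an invertible complex $n\times n$ matrix $A$ can impose on the product of the sizes of the approximate $\ell^p$-support of $v$ and the approximate $\ell^q$-support of $Av$. If $1/p+1/q>1$, the answer is of order $n$. If $1/p+1/q<1$, it is of order $n^{(2/p-1)_+/(1-2/q)}$. In particular, for $p=q>2$ it is bounded, so no sequence of invertible matrices satisfies an uncertainty principle. If $1/p+1/q=1$ and $p<2$, the order $n$ is missed by a factor lying between two positive powers of $\log n$. Finally, for $p<2<q$ we show that all unitary matrices, and hence all special $k$-Hadamard operators, fall short of the optimum by a power of $n$.
\end{abstract}

\maketitle

\section{Introduction}

A non-zero function on $\Z_n$ and its Fourier transform cannot both be sparse. By the inequality of Donoho and Stark \cite{DS},
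\[
\abs{\supp(f)}\,\abs{\supp(\widehat f)}\ge n .
\]
Versions of this inequality that survive small perturbations are stated in terms of the following notion. We write $[n]=\{0,\dots,n-1\}$, and $v[T]$ for the vector equal to $v$ on $T$ and to zero elsewhere.

\begin{definition}
Let $p\in[1,\infty]$ and $\ve\in[0,1]$. A vector $v\in\C^n$ is \emph{$(p,\ve)$-supported on} $T\subseteq[n]$ if $\norm{v[T^c]}_p\le\ve\norm v_p$. The least size of such a set $T$ is denoted by $\abs{\supp^p_\ve(v)}$.
\end{definition}

Wigderson and Wigderson \cite{WW} observed that many uncertainty principles use very little about the Fourier transform. They call a matrix $A$ \emph{$k$-Hadamard} if its entries have modulus at most one and $\norm{A^*Av}_\infty\ge k\norm v_\infty$ for all $v$. As in \cite{Ay}, we call it \emph{special} if moreover it is square and $A^*A=kI$. Up to scaling, square $k$-Hadamard matrices (for some $k>0$) are just the invertible ones, and special ones are just the unitary ones. Extending the cases $p=1,2$ from \cite{WW}, Ayoush proved the following.

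\begin{thm}[\cite{Ay}, Thm.~1.8]
If $A$ is special $k$-Hadamard, $1\le p\le2$, $\ve,\eta\ge0$ and $\ve+\eta\le1$, then for all $v\ne0$
\[
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ \ge\ k(1-\ve-\eta)^p .
\]
\end{thm}

He also showed that no bound of this type holds for certain non-special matrices when $1<p\le2$, or for the Fourier matrices when $p>2$. These negative results concern particular matrices. They leave open whether the barrier at $p=2$ can be passed by a better choice of $A$, and whether speciality is always an advantage. To answer these questions we optimize over all matrices, and we allow different exponents on the two sides.

\begin{definition}
Fix $p,q\in[1,\infty]$ and $\ve,\eta\in(0,1)$. For an invertible matrix $A\in\C^{n\times n}$ put
\[
D(A)=\min_{v\ne0}\ \abs{\supp^p_\ve(v)}\,\abs{\supp^q_\eta(Av)},
\]
and let $D(n)$ be the maximum of $D(A)$ over all such $A$.
\end{definition}

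Testing on a coordinate vector gives $1\le D(n)\le n$. Passing to $A^{-1}$ interchanges $(p,\ve)$ and $(q,\eta)$, so we may assume $p\le q$. Throughout the paper
\[
a=\max\Bigl\{\frac2p-1,\,0\Bigr\},\qquad b=\max\Bigl\{1-\frac2q,\,0\Bigr\}.
\]
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,q,\ve,\eta$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $1\le p\le q\le\infty$, $\ve,\eta\in(0,1)$ and $n\ge2$.
\begin{enumerate}
\item[(i)] If $\frac1p+\frac1q>1$, then $D(n)\asymp n$.
\item[(ii)] If $\frac1p+\frac1q=1$ and $p<2$, then
\[
\frac{cn}{(\log n)^{C}}\ \le\ D(n)\ \le\ \frac{Cn}{(\log n)^{c}} .
\]
\item[(iii)] If $\frac1p+\frac1q<1$, then $D(n)\asymp n^{a/b}$. In particular, if also $p\ge2$, then $D(n)$ is bounded.
\item[(iv)] If $p=q=2$, then $D(n)\asymp n$ when $\ve^2+\eta^2<1$, and $D(n)=1$ otherwise.
\end{enumerate}
\end{thm}

Thus the failure for $p=q>2$ is shared by \emph{every} invertible matrix. On the other hand, a bound of the full Donoho--Stark order $n$ can be achieved well outside the square $p,q\le2$. Apart from the point $p=q=2$, it can be achieved exactly when $1/p+1/q>1$.

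The upper bounds in (iii) and (iv) come from the next theorem, which needs no orthogonality, incoherence or conditioning.

\begin{thm}\label{thm:peak}
Let $A_j\in\C^{m_j\times n}$, $j=1,2$, be injective, and let $\theta_1,\theta_2>0$ satisfy $m_1\theta_1+m_2\theta_2\le n$. Then there is $v\ne0$ such that
\[
\norm{A_jv}_\infty^2\ \ge\ \theta_j\norm{A_jv}_2^2,\qquad j=1,2 .
\]
\end{thm}

For example, given any two bases of $\C^n$, some vector has half of its energy in a single coefficient with respect to each of them. The constant $\frac12$ is the best one that is independent of $n$, by Theorem~\ref{thm:main}(iv).

Our last result shows that for $p<2<q$ speciality is a handicap.

\begin{thm}\label{thm:special}
Let $1\le p<2<q\le\infty$ and $\ve,\eta\in(0,1)$. Put $\ell=1$ if $q<\infty$, and $\ell=\log(2n)$ if $q=\infty$.
\begin{enumerate}
\item[(i)] If $A\in\C^{n\times n}$ has condition number $\varkappa=\norm A_{2\to2}\norm{A^{-1}}_{2\to2}$, then
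\[
D(A)^{a+b}\le C\ell\varkappa^2n^a .
\]
If $A$ is a complex Hadamard matrix, then $D(A)^a\le C\max\{1,\ell n^{a-b}\}$.
\item[(ii)] For infinitely many $n$ there is a unitary $n\times n$ matrix $U$ such that $D(U)\ge n^c$.
\end{enumerate}
\end{thm}

Since $\frac a{a+b}<\min\{1,\frac ab\}$, every special operator misses the optimum by a power of $n$. For instance, for $p=1$ and $q=4$ the best matrices give order $n$, special operators give $O(n^{2/3})$, and the Fourier matrix gives $O(n^{1/2})$. By part (ii), suitable special operators still satisfy a polynomial uncertainty principle when $p<2$ and $1/p+1/q<1$, where Hadamard matrices satisfy none.

The closest earlier results are those of \cite{Ay}, and the failure of norm uncertainty inequalities for the Fourier transform in \cite[Section 3.4.2]{WW}. Bounds for pairs of bases in terms of their coherence can be found in \cite{EB} and \cite{GJ}, and an additive bound for random unitary matrices in \cite{BLM}. For $q\le2$ the lower bounds in Theorem~\ref{thm:main} are attained by the Fourier matrix and are classical. For $q>2$ we use known facts about sections of $\ell^p$ balls, which are stated and credited in Section~\ref{sec:lower}.

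Theorem~\ref{thm:peak} is proved in Section~\ref{sec:peak}. In Section~\ref{sec:lower} we construct extremal matrices by gluing two flags of subspaces along widely separated singular values. Section~\ref{sec:line} contains the logarithmic loss on the line $1/p+1/q=1$, which is caused by an interaction of many scales. Theorem~\ref{thm:special} is proved in Section~\ref{sec:special}. We close with remarks on rectangular matrices, on several bases, and on what remains open.

\section{Notation and preliminaries}

The standard basis vectors are denoted by $e_i$, the unitary discrete Fourier transform by $F_n$, and the exponent conjugate to $p$ by $p'$. If $p<2<q$, then $a-b=2(\frac1p+\frac1q-1)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\norm{v[T]}_p\le\abs T^{a/2}\norm v_2 .
\end{equation}
If $2\le q\le\infty$ and $x_1,\dots,x_M\in\C^n$, then Khintchine's inequality gives, for independent random signs and $\ell$ as in Theorem~\ref{thm:special},
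\begin{equation}\label{eq:type}
\E\Bigl\lVert\sum_h\pm x_h\Bigr\rVert_q^2\le C\ell\sum_h\norm{x_h}_q^2 .
\end{equation}
The next lemma is the well-known estimate of Stechkin.

\begin{lem}\label{lem:stechkin}
Let $q>2$, $w\neq0$ and $t>0$. There is a set $T$ with $\abs T\le t$ and $\norm{w[T^c]}_q\le t^{-b/2}\norm w_2$. Consequently, for $0<\gamma<1$,
\begin{equation}\label{eq:stechkin}
\norm w_q\ \le\ \gamma^{-1}\abs{\supp^q_\gamma(w)}^{-b/2}\norm w_2 .
\end{equation}
\end{lem}

\begin{proof}
Take $T=\{i:\abs{w_i}>t^{-1/2}\norm w_2\}$ and use $\norm x_q\le\norm x_\infty^{b}\norm x_2^{1-b}$. For \eqref{eq:stechkin} choose $t$ so that $t^{-b/2}\norm w_2=\gamma\norm w_q$.
\end{proof}

\begin{lem}\label{lem:perturb}
If $w\ne0$ is $(p,\gamma)$-supported on $T$ and $\norm{u-w}_p\le\delta\norm w_p$ with $\delta<1$, then $u\ne0$ and $\norm{u[T^c]}_p\le\frac{\gamma+\delta}{1-\delta}\norm u_p$.
\end{lem}

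\begin{proof}
We have $\norm{u[T^c]}_p\le(\gamma+\delta)\norm w_p$ and $\norm u_p\ge(1-\delta)\norm w_p$.
\end{proof}

\section{Proof of Theorem \ref{thm:peak}}\label{sec:peak}

The conclusion does not change if $A_2$ is multiplied by a non-zero scalar. We use this freedom to balance two traces, which is a simple case of the normalization of Barthe \cite{Bar} and Forster \cite{Fo}.

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
After increasing $\theta_2$ we may assume that $m_1\theta_1+m_2\theta_2=n$. The matrices $Q_j=A_j^*A_j$ are positive definite. The continuous function
\[
t\longmapsto\tr\bigl(tQ_2(Q_1+tQ_2)^{-1}\bigr)
\]
tends to $0$ as $t\to0$ and to $n$ as $t\to\infty$. So after rescaling $A_2$ we have $\tr(Q_j(Q_1+Q_2)^{-1})=m_j\theta_j$ for $j=1,2$. Multiplying both $A_j$ on the right by $(Q_1+Q_2)^{-1/2}$, we may assume that
\[
\norm{A_1v}_2^2+\norm{A_2v}_2^2=\norm v_2^2,\qquad \tr(A_j^*A_j)=m_j\theta_j .
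\]
Some row of $A_j$ then has squared norm at least $\theta_j$. Hence there are unit vectors $u_1,u_2$ such that $\norm{A_jv}_\infty^2\ge\theta_j\abs{\langle v,u_j\rangle}^2$ for all $v$. We choose their phases so that $r=\langle u_1,u_2\rangle\ge0$.

For $t\in[0,1]$ let $v_t=(1-t)u_1+tu_2$, which is non-zero, and let
\[
h_j(t)=\abs{\langle v_t,u_j\rangle}^2-\norm{A_jv_t}_2^2 .
\]
Then $h_1(0)\ge0$, $h_2(1)\ge0$, and
\[
h_1(t)+h_2(t)=(1-t+rt)^2+(t+r(1-t))^2-\norm{v_t}_2^2\ \ge\ 0,
\]
because $\norm{v_t}_2^2=(1-t)^2+t^2+2rt(1-t)$. The non-empty closed sets $\{h_1\ge0\}$ and $\{h_2\ge0\}$ therefore cover $[0,1]$, so they have a common point $t$. The vector $v_t$ has the required properties.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(iii) and (iv)]
We apply Theorem~\ref{thm:peak} to $A_1=I$ and $A_2=A$. If $p=q=2$ and $\ve^2+\eta^2\ge1$, the choice $\theta_1=1-\ve^2$, $\theta_2=1-\eta^2$ gives $D(A)=1$.

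In case (iii) we have $q>2$. Take $\theta_2=\theta=\frac12\ve^2n^{-a}$ and $\theta_1=1-\theta$. Let $v$ be the resulting vector and $v_i$ its largest coordinate. By \eqref{eq:holder},
\[
\norm{v-v_ie_i}_p\le n^{a/2}\Bigl(\frac{\theta}{1-\theta}\Bigr)^{1/2}\abs{v_i}\le\ve\norm v_p ,
\]
so $\abs{\supp^p_\ve(v)}=1$. Since $\norm{Av}_q\ge\theta^{1/2}\norm{Av}_2$, inequality \eqref{eq:stechkin} yields
\[
D(A)\le\abs{\supp^q_\eta(Av)}\le(\eta^2\theta)^{-1/b}=\Bigl(\frac{2}{\ve^2\eta^2}\Bigr)^{1/b}n^{a/b}.\qedhere
\]
\end{proof}

\section{Proof of the lower bounds in Theorem \ref{thm:main}}\label{sec:lower}

If $p\ge2$ and $q>2$, there is nothing to prove. If $q\le2$, we take $A=F_n$. Indeed, let $v\neq0$ be $(p,\ve)$-supported on $E$, let $F_nv$ be $(q,\eta)$-supported on $\Sigma$, and put $\sigma=\frac1p+\frac1q-1$. The inequalities of H\"older and Hausdorff--Young give
\[
(1-\eta)\norm{F_nv}_q\le\abs\Sigma^{\sigma}n^{\frac12-\frac1p}\norm v_p,\qquad
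(1-\ve)\norm v_p\le\abs E^{\sigma}n^{\frac12-\frac1q}\norm{F_nv}_q .
\]
Thus $(\abs E\abs\Sigma/n)^\sigma\ge(1-\ve)(1-\eta)$, which suffices if $p<2$. If $p=q=2$ and $\ve^2+\eta^2<1$, the Landau--Pollak inequality (\cite{LP}, see \cite[Lemma 4.7]{Ay}) gives $\abs E\abs\Sigma\ge n\cos^2(\arcsin\ve+\arcsin\eta)$, and the cosine is positive.

In the rest of this section $p<2<q$.

\subsection{First ingredient: spread subspaces}
Fix $\rho$ with $\max\{\ve,\eta\}<\rho<1$. We borrow the following term from coding theory (see \cite{GMM}).

\begin{definition}
A subspace $X\subseteq\C^n$ is \emph{$(p,s)$-spread} if $\norm{x[T^c]}_p\ge\rho\norm x_p$ for all $x\in X$ and all $T$ with $\abs T\le s$.
\end{definition}

Every subspace is $(p,\frac12)$-spread. A sum of $(p,s)$-spread subspaces that live on disjoint sets of coordinates is $(p,s)$-spread. By Lemma~\ref{lem:perturb} there is $\delta=\delta(\ve,\eta)>0$ such that, for a $(p,s)$-spread subspace $X$ and $u\ne0$,
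\begin{equation}\label{eq:near}
\min_{x\in X}\norm{u-x}_p\le\delta\norm u_p\quad\Longrightarrow\quad\abs{\supp^p_\ve(u)}>s .
\end{equation}
All of this holds equally for $(q,\eta)$ in place of $(p,\ve)$.

The next two lemmas restate known results in this language.

\begin{lem}\label{lem:large}
For $1\le d\le n$ there is a $(p,s)$-spread subspace of $\C^n$ of codimension at most $d$, where
\[
s=cn(d/n)^{1/a}\quad\text{if }1<p<2,\qquad s=\frac{cd}{\log(en/d)}\quad\text{if }p=1 .
\]
\end{lem}

\begin{proof}
By \cite{PT}, for every norm on $\R^n$ there is a subspace of codimension at most $d$ on which $\norm x_2\le Cd^{-1/2}\,\E\norm g_*\,\norm x$. Here $g$ is a standard Gaussian vector and $\norm\cdot_*$ is the dual norm. For the $\ell^p$ norm with $p>1$ we have $\E\norm g_{p'}\le Cn^{(1-a)/2}$. For $p=1$ the theorem of Kashin and Garnaev--Gluskin \cite{Ka}, \cite{GG} gives a subspace of codimension at most $d$ on which $\norm x_2\le C(\log(en/d)/d)^{1/2}\norm x_1$. Complexification changes these constants by a factor of at most two. In both cases \eqref{eq:holder} gives $\norm{x[T]}_p\le(1-\rho)\norm x_p$ for $\abs T\le s$, provided $c$ is small.
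\end{proof}

\begin{lem}\label{lem:small}
For every $N\ge1$ there is a $(q,cN)$-spread subspace of $\C^N$ of dimension at least $cN^{1-b}$.
\end{lem}

\begin{proof}
The constant vectors suffice if $q=\infty$, and also if $N$ is bounded. Otherwise we use the random Euclidean sections of \cite{BDGJN}, \cite{FLM}. Let $\gamma>0$ be small, let $N$ be large, and let $\Gamma$ be a real standard Gaussian $N\times k$ matrix with $k=\lfloor\gamma N^{2/q}\rfloor$.

The norm $\nu(y)=\max_{\abs T\le\gamma N}\norm{y[T]}_q$ is bounded by $\norm y_2$ and by $(\gamma N)^{1/(2q)}\norm y_{2q}$. The Chevet--Gordon inequality (see \cite{DSz}) therefore gives
\[
\E\max_{\norm x_2=1}\nu(\Gamma x)\le\E\nu(g)+\sqrt k\le C\gamma^{1/(2q)}N^{1/q}.
\]
Since $k=o(N)$, with probability tending to one the least singular value of $\Gamma$ is at least $\frac12\sqrt N$ (see \cite{DSz}). On that event $\norm{\Gamma x}_q\ge\frac12N^{1/q}\norm x_2$. So for some $\Gamma$ of rank $k$ we have $\nu(y)\le C\gamma^{1/(2q)}\norm y_q$ on the range of $\Gamma$. The same holds on its complexification, with $2C$ in place of $C$. It remains to fix $\gamma$ small enough.
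\end{proof}

\subsection{Second ingredient: gluing two flags}
The following lemma lets us design the two sides of an uncertainty principle independently of each other. It is here that we give up unitarity.

\begin{lem}\label{lem:glue}
Let
\[
\C^n=V_0\supseteq\dots\supseteq V_{J+1}=\{0\},\qquad\{0\}=W_0\subseteq\dots\subseteq W_{J+1}=\C^n
\]
satisfy $\dim V_l+\dim W_l=n$. Suppose that $V_l$ is $(p,s_l)$-spread and $W_l$ is $(q,t_l)$-spread. Then
\[
D(n)\ge\min_{1\le l\le J+1}s_{l-1}t_l .
\]
\end{lem}

\begin{proof}
Write $v=\sum_{l=1}^{J+1}v^{(l)}$ with $v^{(l)}\in V_{l-1}\ominus V_l$. Choose isometries $U_l$ of $V_{l-1}\ominus V_l$ onto $W_l\ominus W_{l-1}$, put $K=1+\sqrt n/\delta$, and define an invertible matrix by
\[
Av=\sum_lK^{-2l}U_lv^{(l)} .
\]
Given $v\ne0$, let $l$ maximize $K^{-l}\norm{v^{(l)}}_2$, so that $\norm{v^{(i)}}_2\le K^{i-l}\norm{v^{(l)}}_2$ for all $i$. Then
\[
\sum_{i<l}\norm{v^{(i)}}_2\le\frac{\norm v_2}{K-1},\qquad
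\sum_{i>l}K^{-2i}\norm{v^{(i)}}_2\le\frac{K^{-2l}\norm{v^{(l)}}_2}{K-1}\le\frac{\norm{Av}_2}{K-1}.
\]
The left-hand sides bound the Euclidean distances from $v$ to $V_{l-1}$ and from $Av$ to $W_l$. Passing to $\ell^p$ or $\ell^q$ increases a relative error by a factor of at most $\sqrt n$. By \eqref{eq:near}, $\abs{\supp^p_\ve(v)}>s_{l-1}$ and $\abs{\supp^q_\eta(Av)}>t_l$.
\end{proof}

\begin{proof}[Proof of the lower bounds for $p<2<q$]
Lemma~\ref{lem:large} holds with $s=c\kappa n(d/n)^{1/\alpha}$, where
\[
(\alpha,\kappa)=\begin{cases}(a,\,1)&\text{if }p>1,\\ (\frac{1+b}2,\,1)&\text{if }p=1,\ q<\infty,\\ (1,\,1/\log(en))&\text{if }p=1,\ q=\infty.\end{cases}
\]
Let $R=2^{J-1}\le n/4$, and for $1\le l\le J$ put
\[
N_l=2^{1-l}R,\qquad\omega_l=(R/n)^\alpha N_l^{\,b-\alpha}.
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_l\omega_l\le\tfrac12\quad\Longrightarrow\quad D(n)\ge c\kappa R .
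\end{equation}

For each $l$ reserve $\lceil\omega_ln/N_l\rceil$ blocks of $N_l$ coordinates, all blocks being disjoint. This is possible, since at most $n\sum_l\omega_l+2R\le n$ coordinates are needed. Place a subspace from Lemma~\ref{lem:small} on each block, and let $Y_l$ be the sum of the subspaces on the blocks of size $N_l$. Then
\[
d_l:=\dim Y_l\ge c\,\omega_lnN_l^{-b}=cn\Bigl(\frac R{nN_l}\Bigr)^\alpha,
\]
and $W_l=Y_1+\dots+Y_l$ is $(q,cN_l)$-spread. Lemma~\ref{lem:large} gives a $(p,c\kappa R/N_l)$-spread subspace $X_l$ of codimension at most $d_l$. Starting from $V_0=\C^n$, choose $V_l\subseteq V_{l-1}\cap X_l$ of codimension exactly $d_1+\dots+d_l$.

We apply Lemma~\ref{lem:glue} with $s_0=t_{J+1}=\frac12$, and with $s_l=c\kappa R/N_l$, $t_l=cN_l$ for $1\le l\le J$. Since $N_1=R$, $N_l=N_{l-1}/2$ and $N_J=1$, every product $s_{l-1}t_l$ is at least a constant times $\kappa R$. This proves \eqref{eq:claim}.

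It remains to choose $R$, and we may assume that $n$ is large. If $\frac1p+\frac1q>1$, then $\alpha>b$ and $\sum_l\omega_l\le C(R/n)^\alpha$, so we can take $R\asymp n$. If $\frac1p+\frac1q=1$, then $\alpha=b$ and $\sum_l\omega_l=J(R/n)^b$, so we can take $R\asymp n(\log n)^{-1/b}$. If $\frac1p+\frac1q<1$, then $p>1$, $\alpha=a<b$ and $\sum_l\omega_l\le CR^bn^{-a}$, so we can take $R\asymp n^{a/b}$.
\end{proof}

\section{Proof of the upper bound in Theorem \ref{thm:main}(ii)}\label{sec:line}

In this section $q=p'$, $p<2$ and $n$ is large. We fix an invertible matrix $A$ and a number $\Lambda\ge2$ such that
\begin{equation}\label{eq:H}
\abs{\supp^p_\ve(v)}\,\abs{\supp^q_\eta(Av)}\ \ge\ n/\Lambda\qquad\text{for all }v\ne0 .
\end{equation}
We have to prove that $\Lambda\ge c(\log n)^c$.

\subsection{Range $1<p<2$}
Here $a=b\in(0,1)$. We will find, at many scales, vectors that peak at the same coordinate. Assumption \eqref{eq:H} forces their averages to stay far apart in $\ell^q$, and uniform convexity limits the number of scales for which this can happen.

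Let $\sigma_i$ be the singular values of $A$. For an integer $1\le s\le n$ define $\theta=\theta(s)$, $\tau=\tau(s)>0$ and $\mu=\mu(s)$ by
\[
\theta=\Bigl(\frac\ve{20}\Bigr)^2\Bigl(\frac sn\Bigr)^a,\qquad
\sum_i\frac{\tau^2\sigma_i^2}{1+\tau^2\sigma_i^2}=\theta n,\qquad\mu=\frac{\tau}{\sqrt\theta}.
\]
Clearly $\tau$ increases with $s$. So does $\mu$, because $\mu^{-2}=\frac1n\sum_i\sigma_i^2/(1+\tau^2\sigma_i^2)$.

The first lemma says that a vector with a short preimage has a large approximate support, even if that preimage is not sparse.

\begin{lem}\label{lem:transfer}
Let $M=\lceil C_1\Lambda\rceil$, where $C_1$ is a large constant, and let $Ms\le n/2$. If $\norm y_q\ge1$ and $\norm{A^{-1}y}_2\le2\mu(s)$, then
\[
\abs{\supp^q_{\eta/2}(y)}\ \ge\ \frac n{\Lambda Ms}.
\]
\end{lem}

\begin{proof}
Put $G=(I+\tau^2A^*A)^{-1}$. Diagonalizing $A^*A$, we see that the quadratic form
\[
Q(z):=\langle(I-G)z,z\rangle=\norm{z-Gz}_2^2+\tau^2\norm{AGz}_2^2
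\]
has trace $\theta n$. Hence $Q(e_i)\le2\theta$ for at least $n/2$ indices $i$. Take $M$ disjoint sets of $s$ such indices. By averaging over signs, the $h$th set carries a vector $z_h$ with $s$ entries $\pm1$ and $Q(z_h)\le2\theta s$.

Note that $n^{a/2}\sqrt{\theta s}=\frac\ve{20}s^{1/p}$. By \eqref{eq:holder}, $\norm{z_h-Gz_h}_p\le\frac\ve2\norm{z_h}_p$, so $\abs{\supp^p_\ve(Gz_h)}\le s$ by Lemma~\ref{lem:perturb}. Also $\norm{AGz_h}_2\le\sqrt{2s}/\mu$. Thus \eqref{eq:H} and \eqref{eq:stechkin} give
\[
\norm{AGz_h}_q\le C\Bigl(\frac{\Lambda s}n\Bigr)^{a/2}\frac{\sqrt s}\mu=\frac{C\Lambda^{a/2}s^{1/p}}{n^{a/2}\mu}.
\]
Consider $z=\sum_h\pm z_h$, for which $\norm z_p=(Ms)^{1/p}$. By \eqref{eq:type} and Markov's inequality we can choose the signs so that $Q(z)\le6\theta Ms$ and
\begin{equation}\label{eq:gain}
\norm{AGz}_q\le\frac{C\sqrt M\Lambda^{a/2}s^{1/p}}{n^{a/2}\mu}=C\Bigl(\frac\Lambda M\Bigr)^{a/2}\frac{\norm z_p}{n^{a/2}\mu}.
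\end{equation}
The bound on $Q(z)$ and \eqref{eq:holder} give $\norm{z-Gz}_p\le\frac\ve4\norm z_p$.

Define $\lambda>0$ by $\norm{\lambda z}_p=8n^{a/2}\mu/\ve$, and put $v=A^{-1}y+\lambda Gz$. Then
\[
\norm{v-\lambda z}_p\le2n^{a/2}\mu+\tfrac\ve4\norm{\lambda z}_p=\tfrac\ve2\norm{\lambda z}_p ,
\]
so $v\ne0$ and $\abs{\supp^p_\ve(v)}\le Ms$. If $C_1$ is large enough, \eqref{eq:gain} gives
\[
\norm{Av-y}_q\le C(\Lambda/M)^{a/2}\le\tfrac\eta4\le\tfrac\eta4\norm y_q .
\]
By Lemma~\ref{lem:perturb}, $\abs{\supp^q_{\eta/2}(y)}\ge\abs{\supp^q_\eta(Av)}$. Now apply \eqref{eq:H} to $v$.
\end{proof}

\begin{lem}\label{lem:peaks}
Let $Ms\le n/2$. For at least $cn/\Lambda^2$ indices $j$ there is $y\in\C^n$ with
\begin{equation}\label{eq:peaks}
y_j=1,\quad\norm{A^{-1}y}_2\le2\mu(s),\quad\norm y_2\le C(n/s)^{a/2},\quad\norm y_q\le C\Lambda .
\end{equation}
\end{lem}

\begin{proof}
The positive definite matrix $B=(I+\tau^{-2}(AA^*)^{-1})^{-1}$ has trace $\theta n$. Let $j$ satisfy $B_{jj}\ge\theta/2$ and put $y=Be_j/B_{jj}$. Then $y_j=1$ and
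\[
\norm y_2^2+\tau^{-2}\norm{A^{-1}y}_2^2=\langle B^{-1}y,y\rangle=1/B_{jj}\le2/\theta .
\]
This gives the first three properties. By Lemma~\ref{lem:transfer} and \eqref{eq:stechkin},
\[
1\le\norm y_q\le C\Bigl(\frac{\Lambda Ms}n\Bigr)^{a/2}B_{jj}^{-1/2}\le C\Lambda\Bigl(\frac\theta{B_{jj}}\Bigr)^{1/2}.
\]
This gives the last property, and also $B_{jj}\le C\Lambda^2\theta$. The indices with $B_{jj}\ge\theta/2$ contribute at least $\theta n/2$ to the trace, so there are at least $cn/\Lambda^2$ of them.
\end{proof}

\begin{proof}[Proof of the upper bound for $1<p<2$]
We may assume that $\Lambda\le\log n$, so both lemmas apply to all $s\le\sqrt n$. Let $K=\lceil C_2\Lambda^2\rceil$ with $C_2$ large, and consider the powers of $K$ in $[1,\sqrt n]$. By Lemma~\ref{lem:peaks} and averaging over $j$, there are an index $j$ and powers $s_1>s_2>\dots>s_J$, with
\begin{equation}\label{eq:J}
J\ge\frac{c\log n}{\Lambda^2\log K}\ge\frac{c\log n}{\Lambda^3},
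\end{equation}
such that for each $l$ some vector $y^{(l)}$ satisfies \eqref{eq:peaks} with this $j$ and $s=s_l$.

By Lemma~\ref{lem:stechkin}, $y^{(l)}$ has $\ell^q$ norm at most $\eta/4$ outside a set of size at most $Cn/s_l$. Let $T_l$ be the union of the first $l$ of these sets. If $C_2$ is large enough, then for $l<J$
\begin{equation}\label{eq:Tl}
\abs{T_l}\le\frac{2Cn}{s_l}\le\frac{2Cn}{Ks_{l+1}}<\frac n{\Lambda Ms_{l+1}}.
\end{equation}

For an interval $I\subseteq\{1,\dots,J\}$ let $y^I$ be the average of the $y^{(l)}$ with $l\in I$. Its $j$th coordinate equals one, so $\norm{y^I}_q\ge1$. Let $I$ and $I'$ be intervals of equal length, with $I$ ending at $l$ and $I'$ starting at $l+1$. By the monotonicity of $\mu$ we have $\norm{A^{-1}y^{I'}}_2\le2\mu(s_{l+1})$. Lemma~\ref{lem:transfer} and \eqref{eq:Tl} give
\[
\norm{y^{I'}[T_l^c]}_q>\tfrac\eta2\norm{y^{I'}}_q,\qquad\text{whereas}\qquad\norm{y^I[T_l^c]}_q\le\tfrac\eta4\le\tfrac\eta4\norm{y^{I'}}_q .
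\]
Hence $\norm{y^I-y^{I'}}_q\ge\frac\eta4\norm{y^{I'}}_q$. Put $m=\max\{\norm{y^I}_q,\norm{y^{I'}}_q\}$. Then $\norm{y^I-y^{I'}}_q\ge\eta m/8$: this follows from the last estimate if $\norm{y^{I'}}_q\ge m/2$, and from the triangle inequality otherwise.

For $2\le q<\infty$ Clarkson's inequality states that
\[
\Bigl\lVert\frac{x+x'}2\Bigr\rVert_q^q+\Bigl\lVert\frac{x-x'}2\Bigr\rVert_q^q\le\frac{\norm x_q^q+\norm{x'}_q^q}2 .
\]
It yields $\norm{y^{I\cup I'}}_q\le\beta m$, where $\beta=(1-(\eta/16)^q)^{1/q}<1$. By induction and \eqref{eq:peaks}, every interval $I$ of length $2^h$ satisfies
\[
1\le\norm{y^I}_q\le C\Lambda\beta^h .
\]
Taking $h=\lfloor\log_2J\rfloor$ we get $J\le C\Lambda^C$. Together with \eqref{eq:J}, this gives $\Lambda\ge c(\log n)^c$.
\end{proof}

\subsection{The endpoint $p=1$, $q=\infty$}
Uniform convexity is not available now, and the logarithm comes from the $\ell^1$ side. Note that $\abs{\supp^\infty_\eta(w)}$ is the number of indices $i$ with $\abs{w_i}>\eta\norm w_\infty$.

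\begin{lem}\label{lem:pair}
If $k\ge1$ and $N>k+\lceil3k/\ve\rceil^{2k}$, then every subspace of $\C^N$ of codimension at most $k$ contains $v\ne0$ with $\abs{\supp^1_\ve(v)}\le2$.
\end{lem}

\begin{proof}
We may assume that the subspace is the kernel of a $k\times N$ matrix of rank $k$, with columns $x_i$. Let $H$ be a set of $k$ indices whose columns have determinant of maximal modulus. By Cramer's rule, $x_i=\sum_{h\in H}\alpha_{ih}x_h$ with $\abs{\alpha_{ih}}\le1$. The unit disc is covered by $\lceil3k/\ve\rceil^2$ squares of diameter at most $\ve/k$. So there are distinct $i,i'\notin H$ with $\abs{\alpha_{ih}-\alpha_{i'h}}\le\ve/k$ for all $h$. Take $v=e_i-e_{i'}-\sum_{h\in H}(\alpha_{ih}-\alpha_{i'h})e_h$.
\end{proof}

\begin{proof}[Proof of the upper bound for $p=1$]
In this proof $\E$ denotes the average over $[n]$, and vectors are multiplied coordinatewise. Let $s=\lfloor(\log n)^{1/4}\rfloor$, and choose $s$ disjoint sets of $\lfloor n/s\rfloor$ coordinates. For large $n$, Lemma~\ref{lem:pair} applies on each of them with $k=2s^3$.

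We can therefore choose $v^{(1)},\dots,v^{(s)}$ one after another as follows. The vector $v^{(i)}$ lives on the $i$th set and has $\abs{\supp^1_\ve(v^{(i)})}\le2$. Its image $f_i=Av^{(i)}$ has $\E\abs{f_i}^2=1$, and it is orthogonal to all the vectors
\[
f_h\quad\text{and}\quad f_hf_{h'}\overline{f_{h''}},\qquad h,h',h''<i .
\]
By \eqref{eq:H}, at least $n/(2\Lambda)$ coordinates of $f_i$ exceed $\eta\norm{f_i}_\infty$ in modulus. Hence $\norm{f_i}_\infty^2\le L:=2\Lambda/\eta^2$.

At some coordinate we have $\sum_i\abs{f_i}^2\ge s$. So there are coefficients with $\sum_i\abs{\gamma_i}^2=1$ for which $w=\sum_i\gamma_if_i$ satisfies $\norm w_\infty\ge\sqrt s$. Put $S=\sum_{h<i}\gamma_hf_h$ and $g=\gamma_if_i$. Pointwise,
\[
\abs{S+g}^4\le\abs S^4+4\abs S^2\operatorname{Re}(g\overline S)+8\abs S^2\abs g^2+3\abs g^4 .
\]
The second term on the right has average zero, since $f_i$ is orthogonal to $S^2\overline S$. As $\E\abs S^2\le1$, we get $\E\abs{S+g}^4\le\E\abs S^4+11L\abs{\gamma_i}^2$. Summing over $i$ gives $\E\abs w^4\le11L$, and therefore
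\[
\abs{\supp^\infty_\eta(w)}\le\frac{11Ln}{\eta^4s^2}.
\]
On the other hand $\abs{\supp^1_\ve(A^{-1}w)}\le2s$, because the $v^{(i)}$ have disjoint supports. Now \eqref{eq:H} gives $n/\Lambda\le C\Lambda n/s$, that is, $\Lambda\ge c(\log n)^{1/8}$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:special}}\label{sec:special}

\begin{proof}[Proof of part (i)]
Normalize $\norm A_{2\to2}=1$, and put $R=D(A)$ and $h=\max_i\norm{Ae_i}_q$. We may assume that $s=R-1\ge1$. By \eqref{eq:type} there is a vector $z$ with $s$ entries $\pm1$, and zeros elsewhere, such that $\norm{Az}_q\le C\sqrt{\ell s}\,h$. Put
\[
v=z+\lambda A^{-1}e_0,\qquad\lambda=\tfrac2\eta\norm{Az}_q .
\]
By Lemma~\ref{lem:perturb}, $Av$ is non-zero and $(q,\eta)$-supported on $\{0\}$. Since $s<R$, the vector $v$ is not $(p,\ve)$-supported on the support of $z$. The same lemma and \eqref{eq:holder} give
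\[
\tfrac\ve2s^{1/p}<\norm{v-z}_p\le\lambda\varkappa n^{a/2},\qquad\text{so}\qquad R^a\le C\ell\varkappa^2n^ah^2 .
\]
Every column satisfies $\abs{\supp^q_\eta(Ae_i)}\ge R$, so $h^2\le CR^{-b}$ by \eqref{eq:stechkin}. This proves the first assertion. For a complex Hadamard matrix we have $\varkappa=1$ and $h^2=n^{-b}$, which gives the second.
\end{proof}

\begin{proof}[Proof of part (ii)]
We use flags of length two, and replace the small singular values by a Fourier transform across many copies. Let $t$ be a large integer, $N=t^r$, $m=t^{r'}$ and $n=Nm$. Here $r$ and $r'$ are fixed integers with $r>1+1/a$ and $r'>2(r+1)/a$.

Let $W\subseteq\C^N$ consist of the vectors that are constant on each of $N/t$ disjoint sets of size $t$. By Lemma~\ref{lem:large}, for large $t$ there is a $(p,t)$-spread subspace $V\subseteq\C^N$ of codimension $N/t$. Let $U_1$ map $V^\perp$ isometrically onto $W$ and vanish on $V$. Let $U_2$ map $V$ isometrically onto $W^\perp$ and vanish on $V^\perp$. Then
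\[
U=U_1\otimes I_m+U_2\otimes F_m
\]
is unitary. We regard $\C^n$ as a sum of $m$ blocks $\C^N$.

Suppose that $\norm v_p=1$ and that $v$ is $(p,\ve)$-supported on $E$, with $\abs E\le t$. Let $u$ be the restriction of $v$ to the blocks that meet $E$. Then $u$ is also $(p,\ve)$-supported on $E$, and $\norm u_p\ge1-\ve$. By \eqref{eq:near}, the orthogonal projection of $u$ onto $V^\perp\otimes\C^m$ has $\ell^p$ norm at least $\delta(1-\ve)$. Only $tN$ coordinates are involved, so
\[
H:=\norm{(U_1\otimes I_m)v}_\infty\ge\norm{(U_1\otimes I_m)u}_\infty\ge\frac c{tN}.
\]
By the definition of $W$, the modulus $H$ is attained on at least $t$ coordinates.

The rows of $U_2\otimes F_m$ have $\ell^{p'}$ norm at most $m^{-a/2}$. Hence $\norm{(U_2\otimes F_m)v}_\infty\le m^{-a/2}=o(H)$ as $t\to\infty$. So for large $t$ at least $t$ coordinates of $Uv$ exceed $\eta\norm{Uv}_\infty$ in modulus. For $q=\infty$ this says that $\abs{\supp^q_\eta(Uv)}\ge t$. For $q<\infty$, if $Uv$ is $(q,\eta)$-supported on $\Sigma$, then
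\[
(1-\eta)\eta\,t^{1/q}\norm{Uv}_\infty\le(1-\eta)\norm{Uv}_q\le\abs\Sigma^{1/q}\norm{Uv}_\infty .
\]
In both cases $D(U)\ge ct$, and $t=n^{1/(r+r')}$.
\end{proof}

\section{Further remarks}

\subsection{Rectangular matrices}
The $k$-Hadamard operators of \cite{WW} need not be square. For exponents above two, an uncertainty principle becomes possible exactly when the aspect ratio is unbounded.

\begin{prop}
Let $p\ge2$, $q>2$, $\ve,\eta\in(0,1)$ and $m\ge n$. The maximum of $D(A)$, defined by the same formula, over all injective $A\in\C^{m\times n}$ is $\asymp\min\{m,(m/n)^{1/b}\}$.
\end{prop}

\begin{proof}
The bound $D(A)\le m$ is trivial. For the other upper bound, repeat the argument at the end of Section~\ref{sec:peak} with $\theta_1=1-\ve^2/2$ and $\theta_2=\ve^2n/(2m)$.

For the lower bound let $N=\lfloor c'\min\{m,(m/n)^{1/b}\}\rfloor$ with $c'$ small. We may assume $N\ge1$. The sum of $\lfloor m/N\rfloor$ disjoint copies of the subspace from Lemma~\ref{lem:small} is $(q,cN)$-spread and has dimension at least $cmN^{-b}\ge n$. Take any injective $A$ with range inside it.
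\end{proof}

\subsection{Several bases}
For $q>2$, using a fixed number of bases instead of two does not help. This follows from \eqref{eq:stechkin} and the next proposition.

\begin{prop}\label{prop:several}
For any invertible $A_1,\dots,A_r\in\C^{n\times n}$ there is $v\ne0$ with
\[
\sum_{j=1}^r\frac{\norm{A_jv}_2^2}{\norm{A_jv}_\infty^2}\ \le\ r^2 .
\]
\end{prop}

\begin{proof}
Minimize $\det\sum_jt_jA_j^*A_j$ over $t_j>0$ with $\prod_jt_j=1$. The minimum exists, as the determinant is at least $t_j^n\det A_j^*A_j$ for each $j$. At the minimum the numbers $\tr\bigl(t_jA_j^*A_j(\sum_it_iA_i^*A_i)^{-1}\bigr)$ are equal. So, as in Section~\ref{sec:peak}, we may assume that $\sum_jA_j^*A_j=I$ and $\tr A_j^*A_j=n/r$. Then there are unit vectors $u_j$ with $\norm{A_jv}_\infty^2\ge\abs{\langle v,u_j\rangle}^2/r$ for all $v$.

By Ball's complex plank theorem \cite{Ba}, for any $r$ unit vectors $u_j\in\C^n$ there is a unit vector $v$ with $\abs{\langle v,u_j\rangle}^2\ge1/r$ for all $j$. For this $v$ all denominators are at least $r^{-2}$, and the numerators sum to one.
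\end{proof}

\subsection{What remains open}
We have not determined the power of the logarithm in Theorem~\ref{thm:main}(ii), and we do not know whether it depends on $\ve$ and $\eta$. For $p<2<q$ the best exponent among unitary matrices is also open; Theorem~\ref{thm:special} only places it in $(0,\frac a{a+b}]$. Finally, the matrices constructed in Section~\ref{sec:lower} for $p<2<q$ are not explicit, and their condition number is $n^{O(\log n)}$. By Theorem~\ref{thm:special}(i) a positive power of $n$ is necessary, but we do not know whether some power is sufficient.

\end{document}
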